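# Peaks and Noise: Order and Chaos in the Power Spectrum of Finite-Width Deconvolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Checkerboard artifacts are atoms in the power spectrum of a generated image. We determine what the rest of the spectrum is, for a random Deconvolutional Network (DC-NN) with normalized layers, a fixed number of channels, and depth tending to infinity. In the *ordered* regime, the limiting spectrum consists of checkerboard peaks alone. In the *chaotic* regime, it consists of checkerboard peaks and a nonzero absolutely continuous part, and almost surely has no singular continuous part. This holds in every dimension, for all strides and window sizes. The regimes are given by explicit Gaussian integrals. They meet at a single threshold when the windows do not overlap, and they converge to the infinite-width regimes in general. The limiting spectrum depends on the weights only, and can be read from one image generated from any fixed input. A finite-width DC-NN is a random substitution system, so these results show that chaos produces absolutely continuous spectrum without the algebraic structure of the classical examples.

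## 1 Introduction

Images produced by repeated upsampling often carry checkerboard patterns [2]. In the Fourier domain these are peaks, which can be used to recognize generated images [3, 4]. The way upsampling creates and replicates peaks is well understood [3, 5].

Jacot, Gabriel, Ged and Hongler [1] related these patterns to the transition between order and chaos [6]. For infinitely wide DC-NNs, they showed that the activation kernel and the Neural Tangent Kernel (NTK) between two pixels are governed by the number of times the stride divides their difference. If a characteristic value $r_{\sigma,\beta}$ is below $1$, this structure persists in the rescaled NTK at large depth. If it is above $1$, the rescaled NTK tends to a Kronecker delta.

These kernels average over infinitely many channels. A given network has only $n$ channels, and it draws exponentially many pixels from a number of weights that is linear in its depth. We ask: **what is the spectral type of the image made by one such network? In particular, is the non-periodic part of a chaotic image noise, in the sense of having a spectral density?**

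There is reason to doubt it. A layer replaces each pixel by a block of pixels according to a fixed local rule, so it acts as a substitution of constant length. For such systems a spectral density is exceptional. A primitive aperiodic substitution of length $q$ on a finite alphabet can have one only if its matrix has an eigenvalue of modulus $\sqrt q$ [7]. Singularity criteria for non-stationary and random sequences of substitutions are given in [8, 9]. On compact alphabets, the setting closest to ours, Mañibo, Rust and Walton [10] realize all three spectral types. Their absolutely continuous example is a group extension modelled on the Rudin–Shapiro sequence.

### 1.1 Our Contributions

We show that at finite width the order/chaos transition is a change of spectral type. Order gives a pure point spectrum. Chaos adds an absolutely continuous part and nothing else. The absence of a singular continuous part persists if finitely many final layers are replaced by arbitrary continuous ones, for example trained ones.

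We then show that the periodogram of a single image converges to this spectrum, and that chaos does not remove the checkerboard peaks.

The main new step is a bound on the interference between blocks of the image (Appendix C). The Markov chain tools that precede it follow known ideas: negative powers of the distance as Lyapunov functions [11], and drift and minorization arguments [12]. Finite-width Lyapunov exponents of fully-connected networks are studied in [13, 14], and the distinction between typical and mean growth that we use is emphasized in [14].

## 2 Deconvolutional Networks

We use the borderless DC-NNs of [1], with positions in $\mathbb Z^D$, stride $s\in\{2,3,\dots\}^D$ and window $w\in\{1,2,\dots\}^D$. Arithmetic on vectors is coordinatewise. Set $S=\prod_i s_i$ and
$$Q_\ell=\prod_i\{0,\dots,s_i^\ell-1\},\quad U=\prod_i\{0,\dots,w_i-1\},\quad B=\prod_i\{0,\dots,2w_i-1\},\quad N=4|B|.$$
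Throughout, $0<\beta<1$ and each layer has $n>N$ channels. We write $\mathbb S_n$ for the sphere of radius $\sqrt n$ in $\mathbb R^n$, and $\zeta$ for a standard real Gaussian.

Layers are numbered *from the output*. The matrices $W^{(\ell)}_{j,u}\in\mathbb R^{n\times n}$ and biases $b^{(\ell)}\in\mathbb R^n$, for $\ell\ge0$, $j\in Q_1$, $u\in U$, are drawn once with iid $\mathcal N(0,1)$ entries. The network of depth $L$ takes an input $\alpha^{(L)}\in\mathbb S_n^{\mathbb Z^D}$ and computes, for $\ell<L$,
$$z^{(\ell)}_{sq+j}=\beta b^{(\ell)}+\sqrt{\frac{1-\beta^2}{n|U|}}\sum_{u\in U}W^{(\ell)}_{j,u}\alpha^{(\ell+1)}_{q+u},\qquad \alpha^{(\ell)}_p=\Phi(z^{(\ell)}_p),\qquad \Phi(z)=\sqrt n\,\frac{\Pi\sigma(z)}{\|\Pi\sigma(z)\|}.$$
Here $\Pi$ is either the projection orthogonal to $\mathbf 1=(1,\dots,1)$ or the identity. The first choice is the post-nonlinearity Layer Normalization of [1], applied at each position. The second is pixel normalization [15]. Without changing $\Phi$, we assume $\mathbb E\sigma(\zeta)^2=1$, and in the first case also $\mathbb E\sigma(\zeta)=0$.

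We make three assumptions on the nonlinearity:

1. $\sigma$ is Lipschitz and not affine.
2. Outside a finite set, $\sigma$ is $C^1$ and $\dot\sigma\neq0$.
3. $\mathbb E|\dot\sigma(\zeta)|^{-\gamma}<\infty$ for some $\gamma>0$.

They hold for the leaky ReLU, tanh, softplus, ELU, SiLU and GELU. The plain ReLU is excluded: at finite width it makes $\Phi$ undefined with positive probability.

A *head* consists of an integer $k\ge0$, a finite set $\Lambda\subset\mathbb N^D$ and continuous functions $\psi_j:\mathbb S_n^\Lambda\to\mathbb R$ for $j\in Q_k$. For $L\ge k$ it produces the image
$$f_L(s^kq+j)=\psi_j\big(\alpha^{(k)}|_{q+\Lambda}\big).$$
We write $f_L(p;y)$ to indicate the input $y$. The *standard head* gives the usual output, the first channel of $z^{(0)}$.

### 2.1 Power Spectrum

Let the input $x$ have iid uniform entries in $\mathbb S_n$. We write $\mathbb E_x$ for the average over the input with the weights frozen, and $\mathbb E$ for the average over everything. Let $e(t)=e^{2\pi it}$. The *power spectrum* is the measure $\nu_L$ on $\mathbb T^D=\mathbb R^D/\mathbb Z^D$ with
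$$\int e(m\cdot\theta)\,d\nu_L(\theta)=S^{-L}\sum_{p\in Q_L}\mathbb E_x[f_L(p+m)f_L(p)].$$
It splits as $\nu_L=\nu_L^{\rm pp}+\rho_L\,d\theta$. The first term is the spectrum of the periodic image $\mathbb E_xf_L$. It is carried by the countable set of *checkerboard frequencies*
$$\mathbb D=\{\theta\in\mathbb T^D: s^v\theta=0\text{ for some }v\ge0\}.$$
The second term has density
$$\rho_L(\theta)=S^{-L}\sum_{p\in Q_L}\sum_{p'\in\mathbb Z^D}\mathrm{Cov}_x\big(f_L(p),f_L(p')\big)\,e\big((p'-p)\cdot\theta\big).\tag{2.1}$$
Its mass $\int\rho_L$ is the average variance of a pixel over the input.

**Remark 1.** A density at each finite depth need not survive in the limit. Take $D=n=w=1$, $s=2$, $\beta=0$ and $\Phi=\mathrm{sign}$, which lies outside our assumptions. The image $\alpha^{(0)}$ has $\rho_L(\theta)=\prod_{\ell<L}(1\pm\cos 2\pi2^\ell\theta)$ with independent signs. This is the Riesz product of a generalized Morse sequence [16], and its limit is almost surely singular continuous.

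## 3 Large Depth Limit

Let $z,g$ be independent standard Gaussian vectors in $\mathbb R^n$. The factor by which a layer stretches a small squared distance is
$$\xi_n=\frac{1-\beta^2}{n}\,\|D\Phi(z)g\|^2.$$
Its geometric and arithmetic means are the *finite-width characteristic values*
$$r_n^-=\exp\mathbb E\log\xi_n\ \le\ r_n^+=\mathbb E\,\xi_n.$$

**Proposition 2.** *As $n\to\infty$, both $r_n^-$ and $r_n^+$ converge to $r_{\sigma,\beta}=(1-\beta^2)\mathbb E\dot\sigma(\zeta)^2$.*

### 3.1 Order and Chaos

**Theorem 3.** *For almost every draw of the weights, the following holds for all heads simultaneously.*

**Order:** *Suppose that $r_n^+<1$, or that $w=(1,\dots,1)$ and $r_n^-<1$. Then $\int\rho_L\to0$, and $\nu_L$ converges in total variation to a pure point measure $\nu$ carried by $\mathbb D$.*

**Chaos:** *Suppose that $r_n^->1$. Then $\nu_L$ converges in total variation to*
$$\nu=\nu^{\rm pp}+\rho(\theta)\,d\theta,$$
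*where $\nu^{\rm pp}$ is carried by $\mathbb D$ and $\rho_L\to\rho$ in $L^1$. For the standard head, $\int\rho>0$.*

*In both regimes, each fixed Lipschitz head satisfies $\mathbb E\|\nu_L-\nu\|_{TV}\le Ce^{-cL}$ for some $C,c>0$.*

When $w=(1,\dots,1)$, that is, when the kernel size equals the stride, the spectral type changes exactly at $r_n^-=1$. For any window, Proposition 2 shows that the theorem applies at all sufficiently large finite widths whenever $r_{\sigma,\beta}\ne1$. The regime is then the one given by the NTK criterion of [1].

The exceptional set of weights does not depend on the head, so the head may be chosen after seeing the weights. In particular, no training of finitely many continuous final layers can create a singular continuous component.

### 3.2 Interference Between Blocks

Cut the image into blocks of side $s^\ell$. The Fourier transform of a block is a function $G$ of a bounded patch of layer $\ell$, and weight sharing makes $G$ the same for every block. The spectrum changes from one scale to the next through correlations between the values of $G$ on different patches. In Remark 1, this interference is comparable to the density itself at every scale, and its accumulation makes the limit singular.

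In the chaotic regime $G$ oscillates rapidly, and we show that the interference between disjoint patches is exponentially small in $\ell$. A direct variance bound would require the fourth moment of $G$, a sum over additive quadruples of pixels. We avoid it by averaging over the layers on the input side first, with $G$ frozen. Only second moments of $G$ are then needed.

## 4 Single Images and Checkerboard Patterns

The measure $\nu$ was defined by averaging over inputs, but one image suffices to observe it.

**Theorem 4.** *In either regime of Theorem 3, fix any input $y\in\mathbb S_n^{\mathbb Z^D}$. Almost surely, for every head,*
$$S^{-L}\Big|\sum_{p\in Q_L}f_L(p;y)\,e(-p\cdot\theta)\Big|^2d\theta\ \longrightarrow\ \nu\qquad\text{weakly.}$$

This includes constant inputs. The noise in a chaotic image is therefore produced by the network, and need not be supplied by the input.

The peaks persist in both regimes. Let $\mu_n=\frac1n\mathbb E\langle\Phi(z),z\rangle$ for $z\sim\mathcal N(0,I_n)$.

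**Proposition 5.** *In either regime, for the standard head and any $\theta\in\mathbb T^D$ with $s^v\theta=0$,*
$$\mathbb E\,\nu(\{\theta\})\ge\beta^2\left(\frac{(1-\beta^2)\mu_n^2}{S}\right)^v.$$
*Moreover $\mu_n\to\mathbb E\dot\sigma(\zeta)$ as $n\to\infty$.*

This limit is nonzero for all the nonlinearities listed in Section 2. At infinite width, the persistence of the peaks can already be read from the activation kernels in [1, Appendix F], although it disappears from the rescaled NTK.

## 5 Conclusion

At finite width, an ordered DC-NN generates checkerboards only, while a chaotic one generates checkerboards and noise with a spectral density. Our results do not cover the critical value $r_n^-=1$. For overlapping windows they also leave out the range $r_n^-\le1\le r_n^+$, which shrinks to the edge of chaos as the width grows. Networks in which every layer is trained remain to be studied.

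## Broader Impact

These results may clarify which spectral traces of generated images come from the architecture. They do not by themselves provide a detector.

## A One Layer

Constants $C,c>0$ may change from line to line. They may depend on the architecture and the head, but not on depths, positions or inputs. A family of positive random variables $X$ is *tame* if $\sup\mathbb E[X^\gamma+X^{-\gamma}]<\infty$ for some $\gamma>0$.

For $a,a'\in\mathbb S_n$, let $d(a,a')=\|a-a'\|^2/2n$. For a finite configuration $a=(a_p)$, let $\lambda(a)$ be the least eigenvalue of the Gram matrix $(\langle a_p,a_{p'}\rangle/n)$. The parents of a set $A$ of positions form the set $P(A)=\lfloor A/s\rfloor+U$.

Given the activations $a$ on $P(A)$, the preactivations on $A$ have law $\mathcal N(0,\Sigma\otimes I_n)$. With $q=\lfloor p/s\rfloor$ and $q'=\lfloor p'/s\rfloor$,
$$1-\Sigma_{pp'}=\begin{cases}\dfrac{1-\beta^2}{|U|}\displaystyle\sum_{u\in U}d(a_{q+u},a_{q'+u})&\text{if }s\mid p-p',\\[2mm] 1-\beta^2&\text{otherwise.}\end{cases}\tag{A.1}$$
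For each $u$, the map $p\mapsto\lfloor p/s\rfloor+u$ is injective on each residue class modulo $s$. Discarding the bias term of $\Sigma$ therefore gives
$$\lambda_{\min}(\Sigma)\ge(1-\beta^2)\lambda(a).\tag{A.2}$$
Since $\sigma$ has finitely many monotone pieces, every interval $I$ satisfies
$$\mathrm{Leb}\{t:\sigma(t)\in I,\ |\dot\sigma(t)|\ge\delta\}\le C|I|/\delta.\tag{A.3}$$

*Proof of Proposition 2.* We have $\xi_n=(1-\beta^2)X_n/X_n'$, where
$$X_n=\tfrac1n\|\Pi_z(\dot\sigma(z)\odot g)\|^2,\qquad X_n'=\tfrac1n\|\Pi\sigma(z)\|^2,$$
and $\Pi_z$ is an orthogonal projection of corank at most $2$ that depends only on $z$. The law of large numbers gives $\xi_n\to r_{\sigma,\beta}$ in probability. Both $X_n$ and $X_n'$ have bounded means.

Let $h=\lfloor n/2\rfloor$ and $T_i=\sigma(z_{2i})-\sigma(z_{2i-1})$. Then $X_n'\ge\frac1{2n}\sum_{i\le h}T_i^2$. Taking $\delta=\sqrt\varepsilon$ in (A.3) gives $\mathbb P(|T_1|\le\varepsilon)\le C\varepsilon^c$, so $\mathbb E|T_1|^{-\gamma}<\infty$ for some $\gamma>0$. By Jensen's inequality, $(X_n')_n$ is tame. For $h\ge4/\gamma$, the AM–GM inequality also gives
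$$\mathbb E(X_n')^{-2}\le C\big(\mathbb E|T_1|^{-4/h}\big)^h\le C\big(\mathbb E|T_1|^{-\gamma}\big)^{4/\gamma},$$
with $C$ independent of $n$. As $X_n\le\|\dot\sigma\|_\infty^2\|g\|^2/n$, the moments $\mathbb E\xi_n^2$ are bounded for large $n$.

Given $z$, the variable $nX_n$ is a nonnegative combination of squared standard Gaussians, with total weight $\sum_i(\Pi_z)_{ii}\dot\sigma(z_i)^2$. Any three diagonal entries of $\Pi_z$ sum to at least $1$. The total weight is thus at least the sum, over $\lfloor n/3\rfloor$ disjoint triples of indices, of the minimum of $\dot\sigma(z_i)^2$ in the triple. Two applications of Jensen's inequality show that $(X_n)_n$ is tame. Hence $\xi_n$ and $\log\xi_n$ are uniformly integrable for large $n$. ∎

**Lemma 6.** *Suppose that $z\sim\mathcal N(0,I_n)$ has the form $z=m+\tau g$ with $\tau\in(0,1]$ deterministic. Suppose that $g$ is standard Gaussian and independent of $(m,E)$, where $E$ is a random subspace of dimension at most $n-2$. Then*
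$$\mathbb P\big(\mathrm{dist}(\Phi(z),E)\le\varepsilon\tau\big)\le C\varepsilon^c.$$

*Proof.* Choose a unit vector $u$ orthogonal to $E$ and to $\mathbf 1$, and an index $i$ with $|u_i|\ge n^{-1/2}$. Outside an event of probability $C\varepsilon^c$, we have $\|\sigma(z)\|\le\varepsilon^{-1/3}$ and $\min_j|\dot\sigma(z_j)|\ge\varepsilon^{1/3}$. The event in the statement then forces $|\langle u,\sigma(z)\rangle|\le\varepsilon^{2/3}\tau/\sqrt n$.

Given $m$, $E$ and $(g_j)_{j\ne i}$, this confines $\sigma(z_i)$ to an interval of length $2\varepsilon^{2/3}\tau$. The conditional density of $z_i$ is at most $1/\tau$, so (A.3) bounds the remaining probability by $C\varepsilon^{1/3}$. ∎

For $\Delta\in[0,2-2\beta^2]$, let $z,z'$ be standard Gaussian vectors with correlation $1-\Delta$, and put $Y_\Delta=(1-\beta^2)\,d(\Phi(z),\Phi(z'))$.

**Lemma 7.** *For suitable $\eta\in(0,\frac12)$, $\kappa<1$ and $\Delta_0>0$, the following hold for all $\Delta$.*

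1. *If $r_n^->1$, then $\mathbb EY_\Delta^{-\eta}\le\kappa\Delta^{-\eta}+C$.*
2. *If $r_n^-<1$, then $\mathbb E\min(Y_\Delta,\Delta_0)^\eta\le\kappa\min(\Delta,\Delta_0)^\eta$.*
3. *If $r_n^+<\infty$, then $\mathbb EY_\Delta\le r_n^+\Delta$.*

*Proof.* The case $\Delta=0$ is trivial. Write $z'=(1-\Delta)z+\tau g$, where $\tau^2=\Delta(2-\Delta)\ge2\beta^2\Delta$. Lemma 6, applied to $z'$ with $E=\mathbb R\Phi(z)$, bounds a negative moment of $Y_\Delta/\Delta$ uniformly in $\Delta$. The inequality
$$\|\Phi(z)-\Phi(z')\|\le C\|z-z'\|/\|\Pi\sigma(z)\|$$
bounds a positive moment. So $(Y_\Delta/\Delta)_\Delta$ is tame. Since $\Phi$ is differentiable almost everywhere, $Y_\Delta/\Delta\to\xi_n$ almost surely as $\Delta\to0$. For small $|t|$ it follows that
$$\lim_{\Delta\to0}\mathbb E(Y_\Delta/\Delta)^t=\mathbb E\xi_n^t=1+t\log r_n^-+O(t^2).$$
This proves (1) and (2) for $\Delta\le\Delta_0$, if $\eta$ and then $\Delta_0$ are small enough.

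For $\Delta>\Delta_0$, (1) follows from tameness. In this range the density of $(z,z')$ is uniformly bounded below near $(z_0,z_0)$, where $z_0$ is a continuity point of $\Phi$. Hence $\mathbb P(Y_\Delta\le\Delta_0/2)\ge c$, which gives (2) after increasing $\kappa$.

For (3), almost every line parallel to an axis avoids $\{\Pi\sigma=0\}$, and $\Phi$ is locally Lipschitz on such a line. As $r_n^+<\infty$, the map $\Phi$ lies in the Gaussian Sobolev space. Its Hermite expansion gives $\mathbb E\langle\Phi(z),\Phi(z')\rangle/n=\sum_ja_j(1-\Delta)^j$, where $a_j\ge0$, $\sum a_j=1$ and $(1-\beta^2)\sum ja_j=r_n^+$. Now use $1-(1-\Delta)^j\le j\Delta$. ∎

**Lemma 8.** *For each $\delta>0$ there is $\delta'>0$ with the following property. Let $h\le N$, and let $\Sigma$ be an $h\times h$ correlation matrix whose off-diagonal entries lie in $[-1+\delta,1-\delta]$. If $(z_p)\sim\mathcal N(0,\Sigma\otimes I_n)$, then $\lambda((\Phi(z_p))_p)\ge\delta'$ with probability at least $\delta'$.*

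*Proof.* Write $z_p=(\langle u_p,g_i\rangle)_{i\le n}$, where the $u_p$ are the rows of $\Sigma^{1/2}$ and the $g_i$ are independent standard Gaussian vectors in $\mathbb R^h$. No two of the $u_p$ are parallel.

The functions $1$ and $\sigma(\langle u_p,\cdot\rangle)$ are linearly independent. Indeed, suppose that a linear relation involves $p=1$. Put $y_1=u_1$, and for $p\ge2$ choose $y_p\perp u_p$ with $\langle y_p,u_1\rangle=1$. Taking finite differences along arbitrary multiples of $y_1,\dots,y_h$ removes all other terms. So all differences of order $h$ of $\sigma$ vanish, and $\sigma$ is a polynomial. Being Lipschitz, it is affine, which we excluded.

As $n\ge h+1$, the vectors $\mathbf 1,\sigma(z_1),\dots,\sigma(z_h)$ are therefore linearly independent for a nonempty open set of $(g_i)$. On this set $\lambda>0$. The matrices $\Sigma$ range over a compact set, and $\lambda$ converges almost surely along any convergent sequence of them. This gives a uniform $\delta'$. ∎

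## B Mixing in the Chaotic Regime

We first record two facts that hold in both regimes.

**Ancestors.** In each coordinate,
$$P(q+[0,R])\subset\lfloor q/s\rfloor+[0,\lceil R/2\rceil+w-1].$$
Hence $P(q+B)\subset\lfloor q/s\rfloor+B$. Call a set *small* if it is covered by four translates of $B$. A small set has at most $N$ points, and its parent set is small. The same inclusion shrinks any $R\ge2w$. So there is $\ell_0\ge k$ such that, for $\ell\ge\ell_0$, the pixel $f_L(p)$ depends on layer $\ell$ only through the positions $\lfloor p/s^\ell\rfloor+B$.

**Gluing.** Translating the input by $M$ translates layer $\ell$ by $s^{L-\ell}M$. Finitely many pixels computed from two inputs can thus be regarded as pixels computed from one input, by placing the relevant parts of the two inputs far apart. In particular, given the weights, a distant translate by $s^{L-\ell}M$ is an independent copy under the iid input.

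For the rest of this section and in Appendix C, assume $r_n^->1$. Define
$$\mathcal V(a)=1+\sum_{p\ne p'}d(a_p,a_{p'})^{-\eta}.$$
Let $a^+$ be obtained from $a$ by one layer. By (A.1), Lemma 7(1) and the convexity of $t^{-\eta}$, for $p\neq p'$,
$$\mathbb E\big[d(a^+_p,a^+_{p'})^{-\eta}\mid a\big]\le C+\mathbb 1_{s\mid p-p'}\frac{\kappa}{|U|}\sum_{u\in U}d(a_{q+u},a_{q'+u})^{-\eta}.\tag{B.1}$$
Iterating, the configuration $a_t$ obtained after $t$ layers on a small set satisfies
$$\mathbb E[\mathcal V(a_t)\mid a]\le N^2\kappa^t\,\mathcal V(a)+C.\tag{B.2}$$
In particular, under the iid input, $\mathbb E\mathcal V\le C$ on every small set of every layer.

**Lemma 9.** *Let $A$ be small.*

1. *Apply $t$ layers to configurations $a$ and $a'$ on $P^t(A)$. The two resulting laws on $A$ are at total variation distance at most $Ce^{-ct}(\mathcal V(a)+\mathcal V(a'))$.*
2. *Under the iid input, $\mathbb P\big(\lambda(\alpha^{(\ell)}|_A)<\varepsilon\big)\le C\varepsilon^c$ for all $\ell\le L$.*

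*Proof.* We use the following standard observation. Let $X_i\ge0$ and events $E_i$ be adapted to a filtration $(\mathcal F_i)$. Suppose that $\mathbb E[X_{i+1}\mid\mathcal F_i]\le X_i/2+K$, and that $\mathbb P(E_{i+1}\mid\mathcal F_i)\ge c_0>0$ on $\{X_i\le4K\}$. Then
$$\mathbb P(E_1^c\cap\dots\cap E_i^c)\le Ce^{-ci}(1+\mathbb EX_0).\tag{B.3}$$
To see this, put $b=c_0/2K$. Then
$$\mathbb E\big[(1+bX_{i+1})\mathbb 1_{E_{i+1}^c}\mid\mathcal F_i\big]\le1+\tfrac{c_0}2+\tfrac b2X_i-c_0\mathbb 1_{X_i\le4K}\le(1-c)(1+bX_i),$$
and (B.3) follows by iteration.

Group the layers into runs of length $T\ge2$, with $N^2\kappa^T\le\frac12$. Suppose that $\mathcal V$ is at most a given constant at the start of a run. By (A.1) and $\beta>0$, the off-diagonal entries of $\Sigma$ stay away from $\pm1$. By Lemma 8, after one layer we have $\lambda\ge\delta'$ with probability at least $\delta'$.

(1) On this event, (A.2) bounds the density of the next preactivations below on the unit ball. So any two configurations with bounded $\mathcal V$ lead, at the end of the run, to laws with a common component of mass at least $c_0$. Couple the two chains maximally on each run, and keep them equal once they meet. Apply (B.3), with $X_i$ the sum of their values of $\mathcal V$ and $E_i$ the event that they agree. The layers left over after the last full run do not increase the distance.

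(2) Let $\lambda_i=\lambda(\alpha^{(\ell+i)}|_{P^i(A)})$. Let $h_p$ be the distance from one vector of this configuration to the span of the others. The trace of the inverse Gram matrix gives $\lambda_i^{-1}\le\sum_pn/h_p^2$.

Condition on layer $\ell+i+1$. By (A.2), each preactivation has conditional variance at least $(1-\beta^2)\lambda_{i+1}$ given the others. Lemma 6 therefore yields $\gamma\in(0,\frac12)$ and $K_1\ge2$ with
$$\mathbb E\big[\lambda_i^{-\gamma}\mid\alpha^{(\ell+i+1)}\big]\le K_1\lambda_{i+1}^{-\gamma}.$$
Hence $\mathbb P(\lambda_i\ge\delta',\ \lambda_0<\varepsilon)\le CK_1^i\varepsilon^\gamma$.

Let $t\le L-\ell$. Apply (B.3) from layer $\ell+t$, where $\mathbb E\mathcal V\le C$. It shows that $\lambda_i\ge\delta'$ for some $i\le t$, except with probability $Ce^{-ct}$. Thus
$$\mathbb P(\lambda_0<\varepsilon)\le Ce^{-ct}+CK_1^t\varepsilon^\gamma.$$
This also holds for $t>L-\ell$, because $\mathbb E\lambda^{-\gamma}\le C$ for at most $N$ independent uniform vectors of $\mathbb S_n$. Choose $t$ with $K_1^t\asymp\varepsilon^{-\gamma/2}$. ∎

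## C Interference Between Blocks

Fix a head and $\ell_0\le\ell<L$, and write $Z_q=z^{(\ell)}|_{q+B}$. By weight sharing,
$$f_L(s^\ell q+p)=F_p(Z_q),\qquad p\in Q_\ell,\ q\in\mathbb Z^D,$$
for uniformly bounded functions $F_p$ determined by the weights of index less than $\ell$.

Let $\Gamma$ be the law on $(\mathbb R^n)^B$ with iid $\mathcal N(0,N)$ entries. Let $\theta$ be uniform on $\mathbb T^D$ and independent of everything else; in this section $\mathbb E$ includes the average over $\theta$. Define
$$\tilde F_p=F_p-\int F_p\,d\Gamma,\qquad G(Z)=S^{-\ell/2}\sum_{p\in Q_\ell}e(-p\cdot\theta)\tilde F_p(Z).$$
The random function $G$ is independent of the input and of the weights of index at least $\ell$.

**Lemma 10.** *We have $\sup_Z\mathbb E|G(Z)|^2\le C$ and*
$$\iint\big|\mathbb E\,G(Z)\overline{G(Z')}\big|\,d\Gamma(Z)\,d\Gamma(Z')\le Ce^{-c\ell}.$$

*Proof.* Averaging over $\theta$ gives
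$$\mathbb E\,G(Z)\overline{G(Z')}=S^{-\ell}\sum_{p\in Q_\ell}\mathbb E\,\tilde F_p(Z)\tilde F_p(Z'),$$
and the first bound follows.

Let $k_p(Z,Z')=\mathbb EF_p(Z)F_p(Z')$. By gluing, this is the mean of a bounded function of a small set of layer $\ell_0$, when layer $\ell$ holds the configuration $(\Phi(Z),\Phi(Z'))$. Write $\mathcal V(Z,Z')$ for the value of $\mathcal V$ on this configuration. Lemma 9(1) and the boundedness of $k_p$ give, for any $b\in(0,1]$,
$$|k_p(Z,Z')-k_p(Y,Y')|\le Ce^{-cb\ell}\big(\mathcal V(Z,Z')^b+\mathcal V(Y,Y')^b\big).$$
By Lemma 7(1) with $\Delta=1$, the function $\mathcal V$ is integrable for the standard Gaussian measure. (The proof of that bound for $\Delta=1$ is Lemma 6 with $\tau=1$, so it holds for every $\beta$ once $\eta$ is small.) The density of $\Gamma^{\otimes2}$ with respect to that measure has a finite moment of some order greater than $1$. By Hölder's inequality, $\mathcal V^b\in L^1(\Gamma^{\otimes2})$ for some $b>0$.

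So $k_p$ is within $Ce^{-c\ell}$ of a constant in $L^1(\Gamma^{\otimes2})$. Centering $k_p$ in both variables yields $\mathbb E\tilde F_p(Z)\tilde F_p(Z')$. This operation kills constants and has norm at most $4$ on $L^1$. ∎

**Proposition 11.** *If $q+B$ and $q'+B$ are disjoint, then*
$$\mathbb E\,\big|\mathrm{Cov}_x\big(G(Z_q),G(Z_{q'})\big)\big|\le Ce^{-c\ell},$$
*where $\mathrm{Cov}_x(X,Y)=\mathbb E_xX\overline Y-\mathbb E_xX\,\mathbb E_x\overline Y$.*

*Proof.* It suffices to bound $\mathbb E|\mathbb E_xG(Z_q)\overline{G(Z_{q'})}|$, since the product of the means has the same form with $q'$ replaced by a distant translate.

Let $(Z^1,Z^2)=(Z_q,Z_{q'})$, and let $(Z^3,Z^4)$ be a distant translate of this pair, so that it is an independent copy given the weights. The four boxes are disjoint and form a small set. Let $\Sigma$ be its matrix (A.1), and let $\Sigma'$ and $\Sigma''$ be the blocks of the two pairs. We use two facts.

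* By Lemma 9(2) and (A.2), there is $\gamma>0$ such that each of these matrices has least eigenvalue below $\varepsilon$ with probability at most $C\varepsilon^\gamma$.
* Their largest eigenvalues are at most $N$. If the least eigenvalue is at least $\varepsilon$, the corresponding Gaussian law therefore has density at most $K_\varepsilon=(N/\varepsilon)^{Nn/2}$ with respect to $\Gamma^{\otimes2}$ or $\Gamma^{\otimes4}$.

*Step 1: removing degenerate pairs.* Fix $0<\varepsilon'\le\varepsilon\le1$, and set
$$H=G(Z^1)\overline{G(Z^2)}\,\mathbb 1_{\lambda_{\min}(\Sigma')\ge\varepsilon},\qquad H'=G(Z^3)\overline{G(Z^4)}\,\mathbb 1_{\lambda_{\min}(\Sigma'')\ge\varepsilon}.$$
Averaging over $G$ first, the uniform bound of Lemma 10 gives
$$\mathbb E\big|G(Z^1)\overline{G(Z^2)}-H\big|\le C\varepsilon^\gamma.$$

*Step 2: the second moment with $G$ frozen.* Write $\|G\|$ for the norm in $L^2(\Gamma)$. Since $H'$ is an independent copy of $H$ given the weights and $\theta$,
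$$\mathbb E\big[\,|\mathbb E_xH|^2\mid G\big]=\mathbb E\big[H\overline{H'}\mid G\big].$$
Given $G$ and $\alpha^{(\ell+1)}$, both $|H|^2$ and $|H'|^2$ have mean at most $K_\varepsilon\|G\|^4$. The event $\lambda_{\min}(\Sigma)<\varepsilon'$ is determined by $\alpha^{(\ell+1)}$, so it contributes at most $CK_\varepsilon\varepsilon'^\gamma\|G\|^4$.

The complementary event contributes
$$\int G(Z^1)\overline{G(Z^2)}\,\overline{G(Z^3)}G(Z^4)\,\varphi\;d\Gamma^{\otimes4}.$$
Here $\varphi$ is the density of the four patches restricted to the three non-degeneracy events. It is deterministic, and $0\le\varphi\le K_{\varepsilon'}$. By Cauchy–Schwarz, the integral is at most $\|G\|^3J$ in modulus, where
$$J^2=\int\Big|\int G(Z^1)\,\varphi(Z^1,Z^2,Z^3,Z^4)\,d\Gamma(Z^1)\Big|^2d\Gamma^{\otimes3}(Z^2,Z^3,Z^4).$$
Taking square roots,
$$\mathbb E\big[\,|\mathbb E_xH|\mid G\big]\le CK_\varepsilon^{1/2}\varepsilon'^{\gamma/2}\|G\|^2+\|G\|^{3/2}J^{1/2}.$$

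*Step 3: averaging over $G$.* Expanding the square in $J^2$ and using Lemma 10 gives $\mathbb EJ^2\le CK_{\varepsilon'}^2e^{-c\ell}$. Also $\mathbb E\|G\|^2\le C$, and Hölder's inequality gives
$$\mathbb E\big[\|G\|^{3/2}J^{1/2}\big]\le(\mathbb E\|G\|^2)^{3/4}(\mathbb EJ^2)^{1/4}.$$
Altogether,
$$\mathbb E\big|\mathbb E_xG(Z^1)\overline{G(Z^2)}\big|\le C\big(\varepsilon^\gamma+K_\varepsilon^{1/2}\varepsilon'^{\gamma/2}+K_{\varepsilon'}^{1/2}e^{-c\ell}\big).$$
Take $\varepsilon'=e^{-a\ell}$, with $a>0$ so small that the third term decays exponentially. Then take $\varepsilon=e^{-b\ell}$, with $b\in(0,a)$ so small that the second term does too. ∎

## D DC-NN Order and Chaos

Consider random images whose joint law is invariant under a common period. For each Borel set $E$, the map $f\mapsto\nu_f(E)$ is a nonnegative quadratic form. With $\|f\|^2=\nu_f(\mathbb T^D)$, Cauchy–Schwarz over a partition of $\mathbb T^D$ gives
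$$\|\nu_f-\nu_{f'}\|_{TV}\le\|f-f'\|\,(\|f\|+\|f'\|).\tag{D.1}$$
The same inequality holds for periodograms.

For each of the countably many pairs $(k,\Lambda)$, there is a countable family of Lipschitz heads that is dense in the uniform norm. Measures carried by $\mathbb D$ form a closed set in total variation, and so do their sums with absolutely continuous measures. By (D.1), it suffices to prove the convergence statements of Theorems 3 and 4 for one fixed Lipschitz head.

*Proof of Theorem 3.* **Order.** Run the network on two inputs $y,y'$ that are independent of the weights of index less than $L$. By gluing, (A.1) describes the correlation $1-\Delta$ between the two preactivations at the same position.

If $r_n^+<1$, Lemma 7(3) shows that each layer multiplies $\sup_p\mathbb E\Delta$ by at most $r_n^+$. If $w=(1,\dots,1)$, then $\Delta$ is a Markov chain along the ancestors of a pixel, with transition $\Delta\mapsto Y_\Delta$, and Lemma 7(2) applies when $r_n^-<1$. In both cases,
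$$\sup_p\mathbb E|f_L(p;y)-f_L(p;y')|^2\le Ce^{-cL}.\tag{D.2}$$
Taking two independent iid inputs gives $\mathbb E\int\rho_L\le Ce^{-cL}$. Now take $y$ iid, and let $y'$ be layer $L$ of the network of depth $L+1$. Then (D.1) gives $\mathbb E\|\nu_L-\nu_{L+1}\|_{TV}\le Ce^{-cL}$. Both bounds are summable, which proves the claim.

**Chaos.** We first show that moments of pixels converge. Let $u_L$ be either $\mathbb E_xf_L(p)$ or $\mathbb E_x[f_L(p)f_L(p')]$. By gluing, the numbers $\mathbb Eu_L^2$, $\mathbb Eu_Lu_{L+1}$ and $\mathbb Eu_{L+1}^2$ are means of the same bounded function of a small set of layer $\ell_0$, for three different laws of layer $L$.

Each of these laws has $\mathbb E\mathcal V\le C$. This follows from (B.2), together with $\sup_a\mathbb E\,d(x_0,a)^{-\eta}<\infty$ for the mixed term. By Lemma 9(1), the three numbers differ by at most $Ce^{-cL}$. Hence, uniformly in $p,p'$,
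$$\mathbb E|u_L-u_{L+1}|^2\le Ce^{-cL}.\tag{D.3}$$
Applying (D.1) to the mean images gives $\mathbb E\|\nu^{\rm pp}_L-\nu^{\rm pp}_{L+1}\|_{TV}\le Ce^{-cL}$.

We turn to $\rho_L$. Say that $p,p'$ are *$\ell$-close* if the boxes $\lfloor p/s^\ell\rfloor+B$ and $\lfloor p'/s^\ell\rfloor+B$ intersect. An $\ell$-close pair is also $(\ell+1)$-close, and a pair that is not $L$-close has zero covariance.

Let $\rho_{L,\ell}$ be the sum (2.1) restricted to $\ell$-close pairs, so that $\rho_{L,L}=\rho_L$. For $\ell_0\le\ell<L$, grouping pixels into blocks gives
$$\rho_{L,\ell+1}(\theta)-\rho_{L,\ell}(\theta)=S^{\ell-L}\sum_{q\in Q_{L-\ell}}\sum_{q'}e\big(s^\ell(q'-q)\cdot\theta\big)\,\mathrm{Cov}_x\big(G(Z_q),G(Z_{q'})\big).$$
The inner sum runs over those $q'$ that are $1$-close but not $0$-close to $q$. There are at most $2^DS|B|$ of them. Proposition 11 therefore gives, for $\ell_0\le t\le L$,
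$$\mathbb E\|\rho_L-\rho_{L,t}\|_{L^1}\le C\sum_{\ell\ge t}e^{-c\ell}\le Ce^{-ct}.$$
Each pixel is $t$-close to at most $CS^t$ others. Averaging over the common period $Q_{L+1}$ and using (D.3), we get
$$\mathbb E\|\rho_{L,t}-\rho_{L+1,t}\|_{L^1}\le CS^te^{-cL}.$$
Taking $t$ to be a small multiple of $L$ yields $\mathbb E\|\rho_L-\rho_{L+1}\|_{L^1}\le Ce^{-cL}$. This proves almost sure convergence in $L^1$, with the stated rate.

Finally, consider the standard head. The mass $\int\rho_L$ is the average of $\frac12(f_L(p;x)-f_L(p;x'))^2$ over $p$ and over two independent inputs. Given layer $1$, this quantity has the law of $\Delta\zeta^2$. By (A.1), convexity and (B.2), we have $\mathbb E\Delta^{-\eta}\le C$. As $\eta<\frac12$, Jensen's inequality gives $\mathbb E(\int\rho_L)^{-\eta}\le C$. By Fatou's lemma, $\int\rho>0$ almost surely. ∎

*Proof of Theorem 4.* Fix $m\in\mathbb Z^D$; constants may now depend on $m$. Put
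$$R_p=f_L(p;y)f_L(p+m;y)-\mathbb E_x[f_L(p)f_L(p+m)].$$
The $m$-th Fourier coefficients of the periodogram and of $\nu_L$ differ by $S^{-L}\sum_{p\in Q_L}R_p+O(2^{-L})$. By the Borel–Cantelli lemma, it suffices to show that this average has second moment at most $Ce^{-cL}$. In the ordered regime this follows from (D.2).

In the chaotic regime, expand $\mathbb ER_pR_{p'}$ into four terms with signs $+,-,-,+$. By gluing, they are means of the same bounded function of a small set of layer $\ell_0$, for the glued inputs $(y,y)$, $(y,x')$, $(x,y)$ and $(x,x')$.

Let $\ell=\lfloor L/2\rfloor$. The ancestors of this set in layer $\ell$ lie within bounded distance of $\lfloor p/s^\ell\rfloor$ or of $\lfloor p'/s^\ell\rfloor+s^{L-\ell}M$, where $M$ is the gluing translation. For large $L$, and for all but a fraction $CS^{\ell-L}$ of the pairs $(p,p')\in Q_L^2$, no two distinct ancestors are congruent modulo $s^{L-\ell}$.

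For these pairs, iterating (B.1) reaches a vanishing indicator before any distance between inputs appears. So $\mathbb E\mathcal V\le C$ in layer $\ell$, whatever the input. By Lemma 9(1), the four terms differ by at most $Ce^{-cL}$, and hence $|\mathbb ER_pR_{p'}|\le Ce^{-cL}$. The remaining pairs contribute at most $CS^{\ell-L}$. ∎

## E Checkerboard Peaks

*Proof of Proposition 5.* Take $L>v$. For $\ell<L$, define
$$\hat z^{(\ell)}=S^{\ell-L}\sum_{p\in Q_{L-\ell}}e(-p\cdot s^\ell\theta)\,\mathbb E_xz^{(\ell)}_p,$$
and define $\hat\alpha^{(\ell)}$ in the same way for $\ell\le L$. Then
$$\hat z^{(\ell)}=\beta b^{(\ell)}\mathbb 1_{s^\ell\theta=0}+\frac1S\sqrt{\frac{1-\beta^2}{n|U|}}\sum_{j,u}e\big((su-j)\cdot s^\ell\theta\big)\,W^{(\ell)}_{j,u}\hat\alpha^{(\ell+1)},$$
and therefore
$$\mathbb E\|\hat z^{(\ell)}\|^2=n\beta^2\mathbb 1_{s^\ell\theta=0}+\frac{1-\beta^2}{S}\,\mathbb E\|\hat\alpha^{(\ell+1)}\|^2.$$
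For standard Gaussian vectors $z,z'$ with any scalar correlation, regressing $z'$ on $z$ gives $\mathbb E\langle\Phi(z),z'\rangle=\mu_n\mathbb E\langle z,z'\rangle$. Apply this conditionally on layer $\ell+1$, to each pair of positions and to two independent inputs. We obtain
$$\mathbb E\langle\hat\alpha^{(\ell)},\hat z^{(\ell)}\rangle=\mu_n\,\mathbb E\|\hat z^{(\ell)}\|^2.$$
By Cauchy–Schwarz, $\mathbb E\|\hat\alpha^{(\ell)}\|^2\ge\mu_n^2\,\mathbb E\|\hat z^{(\ell)}\|^2$.

Start from $\mathbb E\|\hat z^{(v)}\|^2\ge n\beta^2$ and descend to $\ell=0$. This gives the claimed bound for $\mathbb E\nu_L(\{\theta\})=\mathbb E\|\hat z^{(0)}\|^2/n$. The mass of $\nu_L$ is at most the squared uniform norm of the standard head, which is integrable, so the bound passes to $\nu$ by dominated convergence.

Finally, $\langle\Phi(z),z\rangle/n$ is bounded in modulus by $\|z\|/\sqrt n$ and converges in probability to $\mathbb E[\zeta\sigma(\zeta)]=\mathbb E\dot\sigma(\zeta)$. This gives the limit of $\mu_n$. ∎
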